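# Robust Structural Design with Obstacles: a Square-Root Threshold for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski posed multi-load Structural Design with obstacles, and robust Structural Design without obstacles, as Semidefinite programs. We determine, up to logarithmic factors, how well programs of polynomial size can approximate the remaining case. Let the loads form a centered $k$-dimensional ellipsoid, and let there be $q\ge2$ linear obstacles, none violated by the undeformed structure. An explicit program then bounds the worst-case compliance of every design within a factor $O(\sqrt{\min(k,q)\ln q})$. Conversely, for all large $n$ there is a planar Truss problem with polynomially many nodes, $k=n$ and $q=2n$, for which every Semidefinite program bounding the compliance of all designs within a factor $C$ has size at least $n^{-1}\exp\{c(n/C^2)^{1/3}\}$. The lower bound uses no complexity assumption.

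## 1 Robust Design with obstacles: setting and results

Consider an elastic structure with displacements $w\in\mathbf R^M$ and design vector $t\in T$. Its stiffness matrix $A(t)$ is linear in $t$ and positive semidefinite on $T$. Obstacles confine the displacements to a polyhedron, and the loads run through an ellipsoid:
$$W=\{w\mid Rw\le r\},\quad r\in\mathbf R^q,\qquad \mathcal F=\{Qu\mid u\in\mathbf R^k,\ |u|\le1\}.$$
The robust design problem is to minimize over $T$ the convex function
$$\mathrm{compl}(t)=\sup_{f\in\mathcal F,\,w\in W}\left[2f^Tw-w^TA(t)w\right]=\sup_{w\in W}\left[2|Q^Tw|-w^TA(t)w\right].$$

We work in the *standard case* of Ben-Tal and Nemirovski [2], which covers Truss and Shape design. In particular, $T$ is given by an explicit Linear Matrix Inequality (LMI), and $Rw<r$ is solvable. We also assume that $r\ge0$, i.e., that the undeformed structure is admissible.

In [2], exact Semidefinite formulations are given for finitely many loads with obstacles, and for an ellipsoid of loads without obstacles. Our subject is an ellipsoid together with obstacles.

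**Approximations.** Let $C\ge1$. An LMI $\mathcal P(t,s,\zeta)\succeq0$, with additional variables $\zeta$, is a *$C$-approximation* of the problem if

**(a)** whenever it is solvable in $\zeta$, one has $t\in T$ and $\mathrm{compl}(t)\le s$;

**(b)** it is solvable in $\zeta$ whenever $t\in T$ and $s>C\,\mathrm{compl}(t)$.

Its *size* is the row size of $\mathcal P$. The coefficients are arbitrary reals and may depend on the data in any way. The formulations of [2] have $C=1$.

**Theorem 1.1** *In the standard case with $r\ge0$, the system (1) below, which has polynomial size, is a $C$-approximation with*
$$C=5+2\sqrt{\min(k,q+1)\,\ln(24(q+1))}.$$

The main result is that no other formulation of polynomial size does much better.

**Theorem 1.2** *There is an absolute constant $c>0$ such that for all large $n$ there exists a planar Truss problem with the following properties. It has $O(n^7)$ nodes, its loads form a ball of dimension $k=n$, and its obstacles are $q=2n$ one-sided nodal supports without gaps. For every $C\ge1$, each $C$-approximation of this problem has size at least*
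$$n^{-1}\exp\{c\,(n/C^2)^{1/3}\}.$$

Thus the best factor attainable in polynomial size on these trusses lies between $\Omega(\sqrt n/\ln^{3/2}n)$ and $O(\sqrt{n\ln n})$. For fixed $\epsilon\in(0,1/2]$, the factor $n^{1/2-\epsilon}$ requires size $\exp\{\Omega(n^{2\epsilon/3})\}$.

**Earlier work.** One can replace $\mathcal F$ by a polytope with polynomially many vertices and apply the multi-load formulation of [2]. This loses a factor of order $k/\ln k$, as in the approximation of squared radii of convex bodies [4]. It is the best earlier general guarantee that we know of. System (1) is the dual form of the familiar doubly nonnegative relaxation (see, e.g., [15]); our contribution there is the guarantee. Bodirsky, Kummer and Thom [3] showed that copositive cones of order at least 5 have no exact Semidefinite representation. Their result gives no bound on approximations.

Our lower bound follows the strategy of Lee, Raghavendra and Steurer [12], who approximate the factors of a slack matrix by squares of low degree. Kothari and Lin [10] obtained exponential bounds by first applying noise, and Pelleriti and Pokutta [14] developed this approach further. The criteria of [10, 14] need a violated inequality that survives noise. Ours is destroyed by resampling a fraction of order $1/C$ of the data. We therefore replace noise by *subsampling*, which leaves our slack unchanged. Proposition 4.2 is the counterpart, for this operation, of their approximation theorems.

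Our test functions are truncated likelihood ratios, as in pseudo-calibration [1]. The underlying hard problem is to find a sparse vector in a random subspace. Its square-root barrier is known for low-degree methods [13].

Section 2 proves Theorem 1.1. Section 3 builds the truss and turns an approximation into a matrix factorization. Section 4 approximates the factors, and Section 5 completes the proof of Theorem 1.2. Section 6 discusses the scope of the results.

## 2 Semidefinite approximation of the problem

**Notation and conventions.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cdot|_1$ for the $\ell_1$-norm. The sign $\succeq$ refers to the semidefinite order, while $\ge$ is entrywise. $\mathbf S^h_+$ is the cone of positive semidefinite $h\times h$ matrices. The letters $\kappa,c,c_0,c_1,\dots$ denote positive absolute constants.

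Put $\Lambda=\begin{pmatrix}1&0\\ r&-R\end{pmatrix}$. The approximation has as additional variables a real $\mu$ and a symmetric matrix $Y$:
$$t\in T,\qquad Y\ge0,\qquad
\begin{pmatrix}\mu I_k&0&-Q^T\\0&s-\mu&0\\-Q&0&A(t)\end{pmatrix}\succeq\begin{pmatrix}0&0\\0&\Lambda^TY\Lambda\end{pmatrix}.\tag{1}$$

Its analysis rests on the following fact.

**Proposition 2.1** *Let $\Lambda$ be any matrix with $p$ rows such that $\Lambda\xi>0$ is solvable. Let $A,B\succeq0$ with $\operatorname{rank}B\le k$, and assume that $\xi^TB\xi\le\xi^TA\xi$ whenever $\Lambda\xi\ge0$. Put $\nu=\min(k,p)$ and $\vartheta=4+2\sqrt{\nu\ln(24p)}$. Then $\vartheta A-B\succeq\Lambda^TY\Lambda$ for some symmetric $Y\ge0$.*

**Proof.** The cone $\{P+\Lambda^TY\Lambda\mid P\succeq0,\ Y\ge0\}$ is closed, since the value of such a form at a point with $\Lambda\xi>0$ bounds $Y$. By separation, it suffices to prove that
$$\mathrm{Tr}(BX)\le\vartheta\,\mathrm{Tr}(AX)\quad\text{whenever } X\succeq0,\ \Lambda X\Lambda^T\ge0 .$$

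Put $\tilde A=X^{1/2}AX^{1/2}$ and $\tilde B=X^{1/2}BX^{1/2}$; we may assume $\tilde B\neq0$. Let $v_j$ be the nonzero columns of $X^{1/2}\Lambda^T$. The form $\tilde A-\tilde B$ is nonnegative on the cone $K=\{\xi\mid v_j^T\xi\ge0\ \forall j\}$, and every $v_j$ belongs to $K$. Let the columns of $Z_0$ be an orthonormal basis of the range of $\tilde B$.

We shall find a matrix $\Xi$ in the closed conic hull of $\{\xi\xi^T\mid\xi\in K\}$ with
$$Z_0Z_0^T\preceq\Xi\preceq\vartheta I.\tag{2}$$
This suffices, because then $\mathrm{Tr}\,\tilde B\le\mathrm{Tr}(\tilde B\Xi)\le\mathrm{Tr}(\tilde A\Xi)\le\vartheta\,\mathrm{Tr}\,\tilde A$.

**Step 1. An auxiliary program.** Let $\tau=\sqrt{2\ln(24p)}$ and $\alpha=\tau\sqrt{2\nu}$. Let $(Z,e)$ solve
$$\tfrac12|Z-Z_0|^2+\tfrac\alpha2|e|^2\to\min\ \mid\ |Z^Tv_j|\le v_j^Te\quad\forall j .$$
The point $Z=0$, $e=\sum v_j$ is strictly feasible. Hence there are Lagrange multipliers $\lambda_j\ge0$, and $\alpha e=\sum\lambda_jv_j$. If $\lambda_j>0$, then $|Z^Tv_j|=v_j^Te\ge\lambda_j|v_j|^2/\alpha>0$. Stationarity in $Z$ therefore reads
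$$Z_0=(I+H)Z,\qquad H=\sum_{j:\lambda_j>0}\frac{\lambda_j}{v_j^Te}\,v_jv_j^T .$$

The nonzero eigenvalues of $H$ are those of the nonnegative matrix $\big(v_i^Tv_j\,\lambda_j/v_j^Te\big)_{i,j}$, indexed by the positive multipliers. This matrix has the positive eigenvector $(v_j^Te)_j$ with eigenvalue $\alpha$. Thus $H\preceq\alpha I$. Moreover,
$$\alpha|e|^2=\sum_j\lambda_jv_j^Te=\mathrm{Tr}(Z^THZ)=\mathrm{Tr}\big(Z_0^TH(I+H)^{-2}Z_0\big)\le\nu/4,$$
since the last matrix has rank at most $\nu$ and eigenvalues at most $1/4$.

**Step 2. Building $\Xi$.** Let $g$ be a standard Gaussian vector, and let $\mathcal E$ be the event that $|v_j^TZg|\le\tau|Z^Tv_j|$ for all $j$. Its complement has probability at most $2p\exp(-\tau^2/2)=1/12$. The vector $g1_{\mathcal E}$ has mean zero. By the Cauchy–Schwarz inequality, its covariance $G$ satisfies $(1-\sqrt{3/12})I=\frac12I\preceq G\preceq I$.

The random vector $\xi=\tau e+Zg1_{\mathcal E}$ lies in $K$. Hence
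$$\Xi=4\,\mathbf E\,\xi\xi^T+\tfrac12H=4\tau^2ee^T+4ZGZ^T+\tfrac12H$$
belongs to the required cone. From $ZZ^T\preceq(I+H)^{-2}$ we get
$$Z_0Z_0^T\preceq2ZZ^T+2HZZ^TH\preceq2ZZ^T+\tfrac12H\preceq\Xi\preceq\Big(\frac{\tau^2\nu}\alpha+4+\frac\alpha2\Big)I=\vartheta I .$$
This is (2). ■

**Proof of Theorem 1.1.** If (1) holds, then $\mu\ge0$. Evaluating (1) at $(u,1,w)$ with $|u|\le1$ and $w\in W$ gives $2u^TQ^Tw-w^TA(t)w\le s$. This proves (a).

For (b), take $p=q+1$, so that $C=\vartheta+1$, and put $\gamma=s/C>\mathrm{compl}(t)\ge0$. We claim that
$$|Q^Tw|^2\le\gamma\,\big(\gamma\omega^2+w^TA(t)w\big)\quad\text{whenever }\omega\ge0,\ Rw\le\omega r .$$
This is clear if $|Q^Tw|\le\gamma\omega$. Otherwise $w'=\gamma w/|Q^Tw|$ lies in $W$, because $r\ge0$. Then $2\gamma-(w')^TA(t)w'\le\gamma$, which gives the claim.

Apply Proposition 2.1 and divide by $\vartheta\gamma$. We obtain $Y\ge0$ such that the form
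$$\gamma\omega^2+w^TA(t)w-|Q^Tw|^2/(\vartheta\gamma)$$
dominates the form with matrix $\Lambda^TY\Lambda$. By the Schur complement lemma, this is (1) with $\mu=\vartheta\gamma$. ■

## 3 From trusses to matrix factorizations

From now on $n$ is large and $m=\lfloor n/256\rfloor$. The truss is built from a list $\Omega$ of $n^6$ vectors in $\mathbf R^n$. Both $\Omega$ and its powers carry the uniform probability measure.

For a tuple $\Phi=(\phi_1,\dots,\phi_a)\in\Omega^a$ of any length, put
$$e_\Phi(x)=\frac{|x|_1^2}n+\frac1a\sum_{i=1}^a(\phi_i^Tx)^2 .$$
Call $\Phi\in\Omega^m$ *good* if $|x|^2\le\kappa\,e_\Phi(x)$ for all $x\in\mathbf R^n$, and *bad* otherwise.

For an integer $L$ with $10\le L\le\sqrt n$, put $p=\lfloor n/L\rfloor$ and fix $p$ disjoint groups of $L$ coordinates. Let $X_L$ be the set of unit vectors with exactly one nonzero entry, equal to $\pm p^{-1/2}$, in each group. For $x\in X_L$, let $\delta_x$ be the indicator of $\{\phi\in\Omega:|\phi^Tx|\le1/L\}$ divided by its mean. Put
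$$\chi(x,x')=\mathbf E\,(\delta_x-1)(\delta_{x'}-1).$$

**Lemma 3.1** *For suitable $\kappa,c_0$ and all large $n$, there is a list $\Omega$ such that:*

**L.1.** *$|\phi|^2\le2n$ for all $\phi\in\Omega$.*

**L.2.** *The fraction of bad tuples in $\Omega^m$ is at most $e^{-c_0n}$.*

**L.3.** *For all $L$ as above and all $x,x'\in X_L$, the function $\delta_x$ is well defined and $|\chi(x,x')|\le2L$. If $|x^Tx'|\le1/2$, then $|\chi(x,x')|\le(x^Tx')^2+1/n$.*

**Proof.** Take independent standard Gaussian vectors. We show that each property holds with probability tending to 1. For L.1 this follows from the usual chi-square tail bound.

For L.2 we use Gordon's inequality [7], combined with Gaussian concentration. It states that if $G$ is a standard Gaussian $a\times n$ matrix and $\Sigma$ is a closed set of unit vectors, then
$$\mathrm{Prob}\Big\{\min_{x\in\Sigma}|Gx|<\sqrt{a-1}-\mathbf E\max_{x\in\Sigma}g^Tx-y\Big\}\le e^{-y^2/2}\qquad(y>0),$$
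where $g$ is standard Gaussian in $\mathbf R^n$.

Take $a=\lceil m/2\rceil$ and $\Sigma=\{x:|x|=1,\ |x|_1\le\theta\sqrt n\}$. For every $b>0$,
$$\mathbf E\max_{x\in\Sigma}g^Tx\le\sqrt n\,\Big(b\theta+\big[\mathbf E(|g_1|-b)_+^2\big]^{1/2}\Big).$$
Choose a large constant $b$, and then a small constant $\theta$, so that this is at most $\sqrt a/8$. With $y=\sqrt a/4$, we get $|Gx|^2\ge m/8$ on $\Sigma$, except with probability $e^{-a/32}$.

A random $m$-tuple of positions in the list contains at least $a$ distinct positions, except with probability at most $2^m(m/n^6)^{m/2}$. Hence for $\kappa=\max(8,\theta^{-2})$ the expected fraction of bad tuples is exponentially small in $n$. Markov's inequality gives L.2.

For L.3, first replace the uniform measure on $\Omega$ by the Gaussian measure. Each slab $|\phi^Tx|\le1/L$ then has measure at least $3/(4L)$. By Mehler's formula, $\chi$ becomes a series $\sum_{j\ge1}a_j\rho^{2j}$ in $\rho=x^Tx'$, with all $a_j\ge0$. Bounding the bivariate normal density by its value at the origin shows that, at $\rho=1/2$, the sum is at most
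$$\tfrac2{\sqrt3}\,e^{1/L^2}-1<\tfrac14 .$$
It therefore lies in $[0,\rho^2]$ for $|\rho|\le1/2$.

There are at most $\sqrt n\,9^n$ slabs and pairwise intersections to consider. By Hoeffding's inequality, with probability tending to 1 all their frequencies in $\Omega$ are within $n^{-2}/100$ of their Gaussian measures. Each slab then has frequency at least $1/(2L)$, so that $|\chi|\le2L$. Since $L^2\le n$, the values of $\chi$ with $|\rho|\le1/2$ differ from their Gaussian counterparts by less than $1/n$. ■

Fix such a list.

**The linkage.** As in [2], each node may move in a prescribed subspace of the plane. We use fixed nodes, free nodes, and *sliders*, which move horizontally. A bar contributes to $w^TA(t)w$ a positive multiple of its volume times its squared elongation. We now express linear forms by bars; a related encoding of linear equations appears in [11].

All nodes will have distinct abscissae. A bar between two sliders then has zero elongation exactly when their displacements agree. A fixed node acts as a slider with displacement 0.

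Place a free node at a point $P$, and join it to three sliders at $P+(1,0)$, $P+(2,2)$ and $P+(3,3\theta)$, where $\theta\in\mathbf R$. Suppose that the free node moves by $(y_1,y_2)$. The three elongations vanish exactly when the sliders move by
$$\xi_1=y_1,\qquad\xi_2=y_1+y_2,\qquad\xi_3=y_1+\theta y_2=(1-\theta)\xi_1+\theta\xi_2 .$$
Join the first two sliders to two existing ones. The third then carries any prescribed affine combination of their displacements, and these displacements remain unrestricted. Since 0 is available, three such units produce any linear combination of two displacements.

Start from a fixed node and $2n$ sliders with displacements $a_j,b_j$, $j=1,\dots,n$. Using $O(n^7)$ units, create sliders carrying
$$z_j=a_j-b_j,\qquad y_0=n^{-1/2}\sum_j(a_j+b_j),\qquad y_\phi=\phi^Tz\quad(\phi\in\Omega).\tag{3}$$
Let $E(w)$ be the stiffness form of all these bars at unit volume. Every $(a,b)\in\mathbf R^{2n}$ extends uniquely to a displacement with $E(w)=0$, and this displacement satisfies (3).

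**The design problem.** Add two more fixed nodes so that the three are not collinear, and allow all pair connections. The full ground structure then has a positive definite stiffness matrix, as the standard case requires. The obstacles are $a\ge0$, $b\ge0$. The loads are the horizontal forces on the sliders $z_j$ with total Euclidean norm at most 1, so that $Q^Tw=z$.

For $\Phi\in\Omega^m$, define a design $t(\Phi)$ as follows. Give the bars of the linkage volume $\Theta$. Join the sliders $y_0,y_{\phi_1},\dots,y_{\phi_m}$ to a fixed node, with volumes chosen so that
$$w^TA(t(\Phi))w=\Theta E(w)+E_\Phi(w),\qquad E_\Phi(w)=y_0^2+\frac1m\sum_{i=1}^my_{\phi_i}^2 .$$

Let $\Phi$ be good, and let $w\in W$ be nonzero with $E(w)=0$. Then $y_0>0$ and $y_0\ge|z|_1/\sqrt n$, whence $2\kappa E_\Phi(w)>|z|^2$. By compactness of the unit sphere in $W$, for large $\Theta$ we have $2\kappa\,w^TA(t(\Phi))w\ge|z|^2$ on all of $W$. Fix one $\Theta$ that serves all good tuples. Then
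$$\mathrm{compl}(t(\Phi))\le2\kappa\qquad\text{for good }\Phi.\tag{4}$$
Finally, let $T=\{t\ge0\mid\sum_lt_l\le v\}$, with $v$ large enough that $T$ contains every $t(\Phi)$. This is the problem of Theorem 1.2. It does not depend on $C$.

Given $C$, define the *slack*
$$\sigma_x(\Phi)=3\kappa C\,e_\Phi(x)-1\qquad(|x|=1).$$
By L.1, $|\sigma_x|\le n^2$ when $C\le\sqrt n$.

**Proposition 3.2** *Let $C\le\sqrt n$, and suppose that the problem has a $C$-approximation of size $h-1$. Then there are $U(\Phi),V(x)\in\mathbf S^h_+$ such that, for all good $\Phi$ and all unit vectors $x$,*
$$\mathrm{Tr}\big(U(\Phi)V(x)\big)=\sigma_x(\Phi),\qquad U(\Phi)\preceq I,\qquad\mathrm{Tr}\,V(x)\le hn^2 .$$

**Proof.** We use the factorization argument of [8] and a rescaling in the spirit of [5].

Put $s=3\kappa C$ and $\mathcal Z=\{(t,\zeta)\mid\mathcal P(t,s,\zeta)\succeq0\}$. By (4) and (b), for every good $\Phi$ the design $t(\Phi)$ extends to a point of $\mathcal Z$.

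Let $w_x\in W$ be the displacement with $E(w_x)=0$ whose components $a,b$ are the positive and negative parts of $x$. Apply (a) to the displacement $sw_x$. It shows that the affine function
$$\ell_x(t)=s\,w_x^TA(t)w_x-1$$
is nonnegative on $\mathcal Z$. Also $\ell_x(t(\Phi))=\sigma_x(\Phi)$.

Restrict $\mathcal P$ to the affine hull of $\mathcal Z$, and compress it to its range at a relative interior point. This gives a strictly feasible LMI $\mathcal P'\succeq0$ describing $\mathcal Z$. By conic duality, $\ell_x=\mathrm{Tr}(V_x\mathcal P')+\gamma_x$ on the affine hull, with $V_x\succeq0$ and $\gamma_x\ge0$. The matrices $\mathrm{Diag}(\mathcal P',1)$ and $\mathrm{Diag}(V_x,\gamma_x)$ thus factorize the slack, and their size is at most $h$.

Compress all factors to the sum of the ranges of the $U(\Phi)$. After a congruence, we may assume that $I$ maximizes the determinant on the convex hull of the $U(\Phi)$. First-order optimality gives $\mathrm{Tr}\,U(\Phi)\le h$. Moreover, $\mathrm{Tr}\,V(x)$ is a convex combination of values of $\sigma_x$, so it is at most $n^2$. Divide $U$ by $h$, multiply $V$ by $h$, and pad with zeros. ■

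## 4 From factorizations to functions of low degree

A function on $\Omega^a$ has *degree at most $d$* if it is a sum of functions, each depending on at most $d$ of the $a$ arguments. We write $f=\sum_jf_j$ for the corresponding orthogonal (Hoeffding) decomposition [9]. For $z\in[0,1]$, the function $\sum_jz^jf_j$ is the average of $f$ when each argument is independently kept with probability $z$ and resampled otherwise. For scalar or matrix functions, $\|f\|_p=(\mathbf E|f|^p)^{1/p}$.

**Subsampling.** For $b\ge a$ and $f$ on $\Omega^a$, let
$$(\mathcal S_bf)(\phi_1,\dots,\phi_b)=\mathbf E_\iota\,f(\phi_{\iota(1)},\dots,\phi_{\iota(a)}),$$
where $\iota$ is a uniformly random injection of $\{1,\dots,a\}$ into $\{1,\dots,b\}$. These operators preserve positive semidefiniteness, and they increase neither degrees nor norms. They satisfy $\mathcal S_{b'}\mathcal S_b=\mathcal S_{b'}$ for $b'\ge b$. The property that matters most is
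$$\mathcal S_b\,\sigma_x=\sigma_x .\tag{5}$$

They also damp high degrees:
$$\|(\mathcal S_bf)_j\|_2^2\le(a/b)^j\,\|f_j\|_2^2 .\tag{6}$$
To check (6) we may symmetrize $f$. Then $f_j=\sum_{|I|=j}g(\phi_I)$, where $g$ has mean zero in each argument, so the summands are orthogonal. The function $\mathcal S_bf_j$ is the same sum over the $j$-subsets of $\{1,\dots,b\}$, multiplied by $\binom aj/\binom bj$. The ratio of the squared norms is therefore $\binom aj/\binom bj\le(a/b)^j$.

Since we are going to square our approximants, we need them to be accurate in $L^4$. The use of conformal maps for estimates of this kind is borrowed from [6].

**Lemma 4.1** *Let $0<\beta\le1$. Let $f$ be a real function with $|f|\le1$ and $\sum_je^{2\beta j}\|f_j\|_2^2\le1$. Then for every $d$ there is a real function $P$ of degree at most $d$ with*
$$\|f-P\|_4\le(c_1\beta^2)^{-1}\exp(-c_1\beta^2d).$$

**Proof.** Put $f^z=\sum_jz^jf_j$ for complex $z$. Then $|f^z|\le1$ for $z\in[0,1]$, and $\|f^z\|_2\le1$ for $|z|\le e^\beta$.

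Write $z(\tau)=e^{\beta-\tau}$, and consider the slit half-plane $\{\mathrm{Re}\,\tau>0\}\setminus[\beta,\infty)$. Let $\omega_\tau$ be its harmonic measure at $\tau$, and let $\omega=\omega_\tau(i\mathbf R)$. At each point of $\Omega^a$, the function $\ln|f^{z(\tau)}|$ is subharmonic in $\tau$, bounded above, and nonpositive on the slit. Together with Jensen's inequality, this gives
$$|f^{z(\tau)}|^{2/\omega}\le\frac1\omega\int_{i\mathbf R}|f^{z(\tau')}|^2\,d\omega_\tau(\tau').$$
Taking expectations, we get $\|f^{z(\tau)}\|_{2/\omega}\le1$.

The map $\tau\mapsto\tau^2$ sends the domain onto the plane slit along $(-\infty,0]$ and $[\beta^2,\infty)$. By symmetry and the maximum principle, $\omega\le1/2$ when $\mathrm{Re}\,\tau^2\ge\beta^2/2$. This condition holds for $\tau=3\beta/4+w$ with $|\arg w|<\pi/4$. On the slit itself we already have $|f^{z(\tau)}|\le1$. Consequently,
$$\|f^{z}\|_4\le1\quad\text{for }z\in e^{\beta/4}\mathcal D,\qquad\mathcal D=\{0\}\cup\{e^{-w}:|\arg w|<\pi/4\}.$$

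The set $\mathcal D=\{\varrho e^{i\theta}:|\theta|\le\pi,\ 0\le\varrho<e^{-|\theta|}\}$ is a bounded star-shaped domain. Fix a conformal map $\psi$ of the unit disc onto $\mathcal D$ with $\psi(0)=0$, and put $\zeta_0=\psi^{-1}(e^{-\beta/4})$.

The map $\xi\mapsto\psi^{-1}(e^{-\sqrt\xi})$, from the right half-plane to the disc, does not increase hyperbolic distances. The distance between $\xi=1$ and $\xi=\beta^2/16$ is $\ln(16/\beta^2)$. Hence
$$\ln\frac{1+|\zeta_0|}{1-|\zeta_0|}\le\ln\frac{16}{\beta^2}+O(1),\qquad\text{so that}\quad1-|\zeta_0|\ge c_1\beta^2 .$$

The $L^4$-valued holomorphic function $\zeta\mapsto f^{e^{\beta/4}\psi(\zeta)}$ has norm at most 1 on the disc and equals $f$ at $\zeta_0$. By Cauchy's formula, its Taylor coefficients have norm at most 1. Since $\psi(0)=0$, the $j$-th coefficient has degree at most $j$. Let $P$ be the real part of the Taylor polynomial of order $d$, evaluated at $\zeta_0$. The error is at most $|\zeta_0|^{d+1}/(1-|\zeta_0|)$. ■

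**Proposition 4.2** *There is a constant $c_2\ge1$ with the following property. Let $U:\Omega^m\to\mathbf S^h_+$ satisfy $U\preceq I$. Let $J,d$ be integers with $1\le J\le m$ and $d\ge c_2J^3$, and put $\bar m=m+J\lfloor m/J\rfloor$. Then there is a function $\hat U:\Omega^{\bar m}\to\mathbf S^h_+$ of degree at most $2d$ such that*
$$\|\mathcal S_{\bar m}U-\hat U\|_2\le2h^2\,2^{-J/2}.$$

**Proof.** Let $m_i=m+i\lfloor m/J\rfloor$. Starting from $U_0=U$, define for $0\le i<J$
$$F_i=\mathcal S_{m_{i+1}}\big(U_i^{1/2}\big),\qquad U_{i+1}=\mathcal S_{m_{i+1}}U_i-F_i^2 .$$

**Step 1. The remainders decay.** At a fixed point of $\Omega^{m_{i+1}}$, let $G,G'$ be the values of $U_i^{1/2}$ on two independent subsamples. Then $U_{i+1}=\frac12\mathbf E(G-G')^2$. By induction, $0\preceq U_{i+1}\preceq I$, so the recursion is well defined.

Since $-G'\preceq G-G'\preceq G$, monotonicity of eigenvalues gives $\mathrm{Tr}(G-G')^4\le\mathrm{Tr}\,G^4+\mathrm{Tr}\,(G')^4$. Thus
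$$|U_{i+1}|^2\le\tfrac14\,\mathbf E\,\mathrm{Tr}(G-G')^4\le\tfrac12\,\mathcal S_{m_{i+1}}\big(|U_i|^2\big).$$
It follows that
$$\mathcal S_{\bar m}U=\sum_{i<J}\mathcal S_{\bar m}(F_i^2)+U_J,\qquad\|U_J\|_2\le\sqrt h\,2^{-J/2}.$$

**Step 2. Lowering the degrees.** We have $m_i/m_{i+1}\le1-1/(4J)$, and the entries of $U_i^{1/2}$ are bounded by 1. By (6), Lemma 4.1 applies to each entry of $F_i$ with $\beta=1/(8J)$. For a sufficiently large $c_2$, it gives a symmetric matrix function $P_i$ of degree at most $d$ such that every entry of $H_i=F_i-P_i$ has $L^4$-norm at most $\epsilon=2^{-J/2}/(3J)$. In particular, $\|H_i\|_4\le h\epsilon$.

Since $0\preceq F_i\preceq I$,
$$\|F_i^2-P_i^2\|_2=\|F_iH_i+H_iF_i-H_i^2\|_2\le2h\epsilon+h^2\epsilon^2\le3h^2\epsilon .$$
The function $\hat U=\sum_{i<J}\mathcal S_{\bar m}(P_i^2)$ has the required properties. ■

## 5 The lower bound

We now compare $\mathcal S_{\bar m}U$ and $\hat U$ by means of tests that imitate tuples almost orthogonal to a sparse vector $x$. On such tuples the slack is negative, while $\hat U$ remains positive semidefinite.

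**Proof of Theorem 1.2.** Set
$$L=\lceil c_3C\rceil,\quad p=\lfloor n/L\rfloor,\quad\lambda=p/L,\quad d=\lfloor\lambda/2\rfloor,\quad J=\lfloor(d/c_2)^{1/3}\rfloor .$$
Here $c_3\ge\max(20,12\kappa)$ is a constant so large that all $L\ge c_3$ satisfy
$$2+\ln(2eL^3)\le L/2,\qquad\ln(2eL^3)\le c_0L^2/2.\tag{7}$$

We may assume that $n/C^2$ exceeds a sufficiently large constant, since otherwise the asserted bound is below 1 for large $n$. Then
$$C\le L\le\sqrt n,\qquad pL\ge n/2,\qquad 2\le\lambda\le n/L^2\le m,\qquad 1\le J\le m,$$
and $J$ is of order $(n/C^2)^{1/3}$. Let $\bar m$ be as in Proposition 4.2, so that $\bar m\le n/128$.

**Step 1. The tests.** For $x\in X_L$, define on $\Omega^{\bar m}$
$$\Delta_x(\Phi)=\sum_{|I|\le2d}\ \prod_{i\in I}\big(\delta_x(\phi_i)-1\big).$$
This is the orthogonal projection of the probability density $\prod_i\delta_x(\phi_i)$ onto the functions of degree at most $2d$. Hence, for every such function $f$, the number $\mathbf E[\Delta_xf]$ is the mean of $f$ under that density.

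The density is supported on tuples with $|\phi_i^Tx|\le1/L$ for all $i$. Also $|x|_1^2=p\le n/L$, and $\sigma_x$ has degree at most 1. Therefore
$$\mathbf E[\Delta_x\sigma_x]\le3\kappa C\,(L^{-1}+L^{-2})-1\le-\tfrac12 .\tag{8}$$

**Step 2. A Bessel inequality for the tests.** We claim that for every scalar or matrix function $f$,
$$\frac1{\#X_L}\sum_{x\in X_L}\big|\mathbf E[\Delta_xf]\big|^2\le3\|f\|_2^2 .\tag{9}$$

The Gram matrix of the tests is
$$\Gamma(x,x')=\mathbf E[\Delta_x\Delta_{x'}]=\sum_{j\le2d}\binom{\bar m}j\chi(x,x')^j .$$
The largest eigenvalue of a symmetric matrix is at most its largest absolute row sum. It is thus enough to show that, for fixed $x$ and uniformly random $x'$, the mean of $|\Gamma(x,x')|$ is at most 3.

By L.3 and $\bar m/\lambda\le L^2$, all pairs satisfy
$$|\Gamma(x,x')|\le(2L)^\lambda(e\bar m/\lambda)^\lambda\le(2eL^3)^\lambda .\tag{10}$$

Put $\rho=x^Tx'$. The variable $p\rho$ is a sum of $p$ independent terms. Each takes the values $\pm1$ with probability $1/(2L)$ apiece, and is 0 otherwise. Hence
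$$\mathbf E\cosh(\theta p\rho)=\Big(1+\frac{\cosh\theta-1}L\Big)^p\le e^{\lambda\theta^2}\qquad(0\le\theta\le1).$$

Taking $\theta=1$ gives $\mathrm{Prob}\{|\rho|>1/2\}\le2e^{\lambda(1-L/2)}$. By (7) and (10), this event contributes at most $2e^{-\lambda}\le1$ to the mean of $|\Gamma|$.

For $1\le j\le2d$, taking $\theta=\sqrt{j/\lambda}$ gives
$$\mathbf E\rho^{2j}\le\frac{(2j)!\,e^j}{(\theta p)^{2j}}\le\Big(\frac{4ej}{pL}\Big)^j\le\Big(\frac{8ej}n\Big)^j .$$
By Minkowski's inequality, $\mathbf E(\rho^2+1/n)^j\le(23j/n)^j$. In view of L.3, the event $|\rho|\le1/2$ contributes at most
$$1+\sum_{j\ge1}\Big(\frac{e\bar m}j\cdot\frac{23j}n\Big)^j\le\sum_{j\ge0}2^{-j}=2 .$$
This proves (9).

**Step 3. Applying the tests.** Suppose there is a $C$-approximation of size $h-1$. Take $U,V$ from Proposition 3.2, and set $U=0$ on bad tuples. By (5),
$$\mathrm{Tr}\big(V(x)\,\mathcal S_{\bar m}U\big)=\sigma_x-\mathcal S_{\bar m}(\sigma_x1_{\rm bad}).$$
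By L.2, the last term has $L^2$-norm at most $n^2e^{-c_0n/2}$. By (7), (10) and $\lambda\le n/L^2$, we have $\|\Delta_x\|_2\le e^{c_0n/4}$. Together with (8), this gives, for large $n$ and all $x\in X_L$,
$$\mathrm{Tr}\big(V(x)\,\mathbf E[\Delta_x\,\mathcal S_{\bar m}U]\big)\le-\tfrac14 .$$

Now take $\hat U$ from Proposition 4.2. It is positive semidefinite everywhere and has degree at most $2d$. By Step 1, $\mathbf E[\Delta_x\hat U]\succeq0$. Since $|V(x)|\le\mathrm{Tr}\,V(x)\le hn^2$, it follows that
$$\big|\mathbf E[\Delta_x(\hat U-\mathcal S_{\bar m}U)]\big|\ge\frac1{4hn^2}\qquad\text{for all }x\in X_L .$$

Comparing this with (9) and Proposition 4.2, we obtain
$$\frac1{4hn^2}\le2\sqrt3\,h^2\,2^{-J/2},\qquad\text{whence}\quad h^3\ge\frac{2^{J/2}}{14n^2}.$$
For large $n$, this gives $h-1\ge h/2\ge n^{-1}2^{J/6}$. As $J$ is of order $(n/C^2)^{1/3}$, the theorem is proved. ■

## 6 Computational issues

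**What can a different formulation gain?** Minimizing $s$ subject to (1) produces designs whose worst-case compliance is within the factor of Theorem 1.1 of the optimum, up to the accuracy of the solver. By Theorem 1.2, applied with $n=\lfloor\min(k,q)/2\rfloor$, this guarantee is optimal up to powers of $\ln q$ among approximations of polynomial size for problems with at most $k$ load dimensions and $q$ obstacles. Additional variables and constraints tailored to the ground structure do not change this.

**What is not claimed.** The lower bound concerns formulations valid for all designs, as those of [2] are. It is not a running-time bound for arbitrary algorithms that compute one optimal design. It is proved for trusses, and hence for the standard case, but not for Shape problems on a prescribed mesh. We do not know the exact logarithmic factors, and we do not claim that the exponent $1/3$ in the size bound is optimal.
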